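\documentclass[11pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\sV}{\mathsf{V}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\one}{\mathbf{1}}

\title[Variational bounds for upper tails in directed random graphs]{A short proof of the variational bounds for upper tails in directed random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $H$ be a fixed connected digraph of maximum degree $\Delta \ge 2$, and let $n^{-1/\Delta} \ll p \ll 1$. Park gave upper and lower bounds, within a factor of $2$ of each other, for the variational problem associated with the upper tail of the $H$-count in a directed random graph. The lower bound rests on the subgraph-by-subgraph analysis of Bhattacharya, Ganguly, Lubetzky, and Zhao. We give a short, self-contained proof of the same bounds, in which that analysis is replaced by one partition of the host graph and three applications of the generalized H\"older inequality. The argument also proves the lower bound in the undirected variational problem.
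\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{The upper tail problem in random graphs}

How unlikely is it for $G(n,p)$ to contain $1+\delta$ times the expected number of copies of a fixed graph $H$? Chatterjee and Varadhan \cite{CV}, for constant $p$, and Chatterjee and Dembo \cite{CD}, for $p$ decaying like a small power of $n$, reduced this question to minimizing a relative entropy over weighted graphs. Smaller values of $p$ are treated in \cite{CDP,HMS,BB,BK,CHMS}, among other works.

The minimization is a problem in its own right. For $p \to 0$, it was solved for cliques by Lubetzky and Zhao \cite{LZ17}. Bhattacharya, Ganguly, Lubetzky, and Zhao \cite{BGLZ} solved it for every $H$ of maximum degree $\Delta \ge 2$ when $n^{-1/\Delta} \ll p \ll 1$. For connected $H$, it is asymptotically optimal to plant either a clique or a hub, that is, a small set of vertices joined to all others. Cook and Dembo \cite{CoD} described the near-optimizers, and Liu and Zhao \cite{LiZ} studied the problem for hypergraphs.

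\subsection{Directed graphs}

Park \cite{Park} considered the random digraph on $[n]$ that contains each ordered pair of distinct vertices independently with probability $p$. Our digraphs have no loops or repeated edges, but opposite edges are allowed. The degree of a vertex counts edges in both directions, and connectivity ignores directions.

Let $\mathcal{Q}_n$ be the set of $n \times n$ matrices with entries in $[0,1]$ and zero diagonal. For $Q \in \mathcal{Q}_n$ and a digraph $H$ with $\sv(H)$ vertices and $\se(H)$ edges, put
\[
t(H,Q) := n^{-\sv(H)} \sum_{\phi : \sV(H) \to [n]} \ \prod_{(u,v) \in \sE(H)} Q(\phi(u),\phi(v)),
\qquad I_p(Q) := \sum_{i \ne j} I_p(Q(i,j)),
\]
where $I_p(x) := x \log \frac{x}{p} + (1-x) \log \frac{1-x}{1-p}$. The variational problem is
\[
\Phi_{n,p}(H,\delta) := \inf \{ I_p(Q) : Q \in \mathcal{Q}_n,\ t(H,Q) \ge (1+\delta) p^{\se(H)} \}.
\]
Its continuous version ranges over \emph{directed graphons}, meaning measurable maps $W : [0,1]^2 \to [0,1]$:
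\begin{gather*}
t(H,W) := \int_{[0,1]^{\sV(H)}} \prod_{(u,v) \in \sE(H)} W(z_u,z_v) \, d\bz, \\
\Phi_p(H,\delta) := \inf \Big\{ \int I_p(W) : t(H,W) \ge (1+\delta) p^{\se(H)} \Big\}.
\end{gather*}
Viewing $Q$ as a step function, with the value $p$ on the diagonal squares, shows that
\begin{equation}\label{eq:discrete}
\Phi_{n,p}(H,\delta) \ge n^2 \, \Phi_p(H,\delta).
\end{equation}

When $H$ has no opposite edges and $p$ is not too small, the upper tail probability is related to $\Phi_{n,p}$ by a theorem of Cook, Dembo, and Pham \cite{CDP}, in the directed form stated in \cite[Theorem~1.1]{Park}. We neither use nor reprove that reduction. Our subject is Park's estimate of $\Phi_{n,p}$.

\subsection{Main result}

Fix $\delta > 0$ and a digraph $H$ of maximum degree $\Delta \ge 1$. Let $\mathcal{S}_H$ be the family of independent sets of $H$, including the empty set, all of whose vertices have degree $\Delta$. For $S \in \mathcal{S}_H$, let $\sv^+(S)$, $\sv^-(S)$, and $\sv^{\pm}(S)$ count the vertices of $S$ that have only out-edges, only in-edges, and edges of both kinds. Write $\sN^+(S)$ and $\sN^-(S)$ for the sets of out-neighbors and in-neighbors of $S$, and set $A_S := |\sN^+(S)|$ and $B_S := |\sN^-(S)|$.

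\begin{definition}
For $S \in \mathcal{S}_H$, let $\sE_S$ be the set of the $\Delta|S|$ edges that meet $S$. A \emph{maximum fractional matching} of $\sE_S$ is a map $w : \sE_S \to [0,1]$ whose total at each vertex is at most $1$, with equality at the vertices of $S$. One example is $w \equiv 1/\Delta$. Let $a(w)$ and $b(w)$ be the total weights of the edges leaving and entering $S$, and put
\[
a_S := \max_w a(w), \qquad b_S := \max_w b(w).
\]
\end{definition}

\begin{definition}
For $x_1,x_2 \ge 0$ and $y_1,y_2 \in [0,1]$, with the convention $0^0 = 1$, let
\begin{align*}
f_H(x_1,x_2,y_1,y_2) &:= \sum_{S \in \mathcal{S}_H} x_1^{\sv^+(S)} x_2^{\sv^-(S)} (x_1 \wedge x_2)^{\sv^{\pm}(S)} y_1^{A_S} y_2^{B_S}, \\
g_H(x_1,x_2,y_1,y_2) &:= \sum_{S \in \mathcal{S}_H} x_1^{\sv^+(S)} x_2^{\sv^-(S)} (x_1 \wedge x_2)^{\sv^{\pm}(S)} y_1^{a_S} y_2^{b_S}.
\end{align*}
The \emph{cost} of the point $(x_1,x_2,y_1,y_2)$ is $x_1y_1 + x_2y_2$. Let $F(H,\delta)$ be the infimum of the cost subject to $f_H = 1+\delta$, and let $G(H,\delta)$ be its infimum subject to $g_H = 1+\delta$.
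\end{definition}

The following are Theorems~1.4 and~1.6 of \cite{Park}.

\begin{theorem}[Upper bound]\label{thm:upper}
\quad
\begin{enumerate}[(a)]
\item If $n^{-1/\Delta} \ll p \ll 1$, then
\[
\frac{\Phi_{n,p}(H,\delta)}{n^2 p^\Delta \log(1/p)} \le F(H,\delta) + o(1).
\]
The infimum $F(H,\delta)$ is attained at a point with $y_1 \vee y_2 = 1$.
\item If $H$ is connected and $\Delta$-regular and $n^{-2/\Delta} \ll p \ll 1$, then
\[
\frac{\Phi_{n,p}(H,\delta)}{n^2 p^\Delta \log(1/p)} \le \delta^{2/\sv(H)} + o(1).
\]
\end{enumerate}
When both parts apply, the ratio is thus at most $\min(F(H,\delta), \delta^{2/\sv(H)}) + o(1)$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
If $H$ is connected and $\Delta \ge 2$, then as $p \to 0$,
\[
\frac{\Phi_p(H,\delta)}{p^\Delta \log(1/p)} \ge
\begin{cases}
G(H,\delta) - o(1) & \text{if $H$ is irregular,} \\
\min(G(H,\delta), \delta^{2/\sv(H)}) - o(1) & \text{if $H$ is regular.}
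\end{cases}
\]
The infimum $G(H,\delta)$ is attained at a point with $y_1 \vee y_2 = 1$.
\end{theorem}

We also reprove Park's inequality $G \le F \le 2G$. With \eqref{eq:discrete}, the two theorems therefore determine $\Phi_{n,p}(H,\delta)$ within a factor of $2+o(1)$ when $H$ is connected, $\Delta \ge 2$, and $n^{-1/\Delta} \ll p \ll 1$.

The difficulty lies in Theorem~\ref{thm:lower}. One writes $W = p+U$ and expands $t(H,W)$ over the subgraphs of $H$. The proof in \cite{Park} then imports two results from \cite{BGLZ}. The first, \cite[Corollary~6.2]{BGLZ}, identifies the subgraphs that matter through their vertex cover numbers. The second, \cite[Proposition~6.5]{BGLZ}, locates the copies of these subgraphs. It has separate cases for irregular bipartite, regular non-bipartite, and regular bipartite graphs, and it needs a lemma on $2$-matchings, which has to be strengthened for digraphs. Recent work on irregular undirected graphs \cite{BK,CHMS} also starts by classifying the subgraphs, using fractional independence numbers.

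Our proof needs no prior classification. We split $[0,1]$ into the points of big, medium, and low degree. Three estimates, valid for all subgraphs at once, show that only two kinds of edges matter, big--low and medium--medium, and that vertices of degree less than $\Delta$ must be placed at low points (Lemma~\ref{lem:negligible}). The independent sets and the role of regularity can then be read off directly. Bipartiteness, vertex covers, and $2$-matchings play no part, and the main tool is H\"older's inequality.

Several ingredients come from earlier work. The expansion in $U$, the use of Finner's inequality \cite{Finner}, and degree thresholds are from \cite{LZ15,LZ17}. The adaptive choice of a threshold is from \cite{BGLZ}. Values of $W$ close to $p$ are also discarded in \cite{LiZ,Gunby,Park}. Controlling the copies through an edge by the product of the degrees of its ends is an idea from the study of cores for regular graphs \cite{HMS,BB}, and Basu Roy Chowdhury \cite[Lemma~15]{BRC} derives such a degree-product bound from Finner's inequality. The directed hub and the use of fractional matchings as H\"older weights are taken from \cite{Park}. Our contribution is the way these ideas are combined in Lemmas~\ref{lem:partition} and~\ref{lem:negligible}. Adding $p^\Delta$ to every degree makes one degree-product estimate serve for all subgraphs, and a pair of coupled thresholds turns it into the whole decomposition.

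Section~\ref{sec:prelim} records two elementary facts. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:gap} compares $F$ with $G$ and shows that both infima are attained.

\section{Preliminaries}\label{sec:prelim}

Throughout, we write
\[
q := p^\Delta, \qquad \ell := \log(1/p) = I_p(1).
\]
Lebesgue measure is denoted by $\lambda$, and $X^c := [0,1] \setminus X$. An integral with no stated domain is over the whole unit cube.

\begin{lemma}[Finner's inequality \cite{Finner}]\label{lem:finner}
Let $h_1,\dots,h_r$ be bounded nonnegative measurable functions on $[0,1]^V$, where $V$ is finite and $h_i$ depends only on the coordinates in $V_i \subseteq V$. Let $w_1,\dots,w_r \in [0,1]$ satisfy $\sum_{i : v \in V_i} w_i \le 1$ for each $v \in V$. Then
\begin{equation}\label{eq:finner}
\int \prod_i h_i^{w_i} \le \prod_i \Big( \int h_i \Big)^{w_i}.
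\end{equation}
In particular, if every $h_i$ takes values in $[0,1]$, then
\begin{equation}\label{eq:finner01}
\int \prod_i h_i \le \prod_i \Big( \int h_i \Big)^{w_i}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $v \in V$. By H\"older's inequality in the coordinate $v$, the left side of \eqref{eq:finner} does not decrease when every $h_i$ is replaced by its average over that coordinate. Doing this for each $v$ in turn gives \eqref{eq:finner}. For \eqref{eq:finner01}, use $h_i \le h_i^{w_i}$.
\end{proof}

Next, let $S \in \mathcal{S}_H$ and let $w$ be a maximum fractional matching of $\sE_S$. Each vertex of $S$ carries weight exactly $1$, and each of its neighbors carries weight at most $1$. Hence
\begin{equation}\label{eq:exponents}
a(w) + b(w) = |S|, \qquad \sv^+(S) \le a(w) \le a_S \le A_S, \qquad \sv^-(S) \le b(w) \le b_S \le B_S.
\end{equation}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

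We use the constructions of \cite{Park}. Only a lower bound on $t(H,Q)$ is needed, so it is enough to count some disjoint families of injective maps. To \emph{plant} a set $P \subseteq [n]^2$ is to define $Q \in \mathcal{Q}_n$ off the diagonal by $Q = 1$ on $P$ and $Q = p$ elsewhere. Then $I_p(Q) \le |P| \ell$.

\begin{proof}[Proof of the bound in (a)]
Fix a point $(x_1,x_2,y_1,y_2)$ with $f_H > 1+\delta$. Its cost can be taken arbitrarily close to $F(H,\delta)$: start from a point with $f_H = 1+\delta$ and multiply $x_1,x_2$ by a number slightly above $1$. For $i = 1,2$, let
\[
X_i := \{1,\dots,\lfloor x_i q n \rfloor\}, \qquad Y_i := \{1,\dots,\lfloor y_i n \rfloor\},
\]
and plant $(X_1 \times Y_1) \cup (Y_2 \times X_2)$. Then $I_p(Q) \le (x_1y_1 + x_2y_2) n^2 q \ell$.

For $S \in \mathcal{S}_H$, consider the injective maps $\phi : \sV(H) \to [n]$ such that
\begin{itemize}
\item $\phi^{-1}(X_1 \cup X_2) = S$;
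\item a vertex of $S$ goes to $X_1$ if it has an out-edge, and to $X_2$ if it has an in-edge;
\item $\phi(\sN^+(S)) \subseteq Y_1$ and $\phi(\sN^-(S)) \subseteq Y_2$.
\end{itemize}
Since $qn \to \infty$, $q \to 0$, and $y_1 \wedge y_2 \ge y_1y_2$, the number of these maps is at least
\[
\Big( x_1^{\sv^+(S)} x_2^{\sv^-(S)} (x_1 \wedge x_2)^{\sv^{\pm}(S)} y_1^{A_S} y_2^{B_S} - o(1) \Big) q^{|S|} n^{\sv(H)}.
\]
Each sends $\sE_S$ to planted pairs, so it has weight at least $p^{\se(H)} q^{-|S|}$. Different sets $S$ give disjoint families. Thus $t(H,Q) \ge (f_H - o(1)) p^{\se(H)} \ge (1+\delta) p^{\se(H)}$ for large $n$.
\end{proof}

\begin{proof}[Proof of (b)]
Fix $\gamma > \delta^{2/\sv(H)}$ and plant $X \times X$, where $|X| = \lfloor n \sqrt{\gamma q} \rfloor$. Then $I_p(Q) \le \gamma n^2 q \ell$ and $1 \ll |X| \ll n$. Regularity gives $q^{\sv(H)/2} = p^{\se(H)}$. Counting the injective maps into $X$ and those into $[n] \setminus X$, we get
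\[
t(H,Q) \ge \big( \gamma^{\sv(H)/2} + 1 - o(1) \big) p^{\se(H)} \ge (1+\delta) p^{\se(H)}
\]
for large $n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Let $H$ be connected, with $\Delta \ge 2$. All graphons below depend on $p$, which tends to $0$ along a sequence. Implied constants do not depend on $p$.

\subsection{Graphon variational problem}

We first replace the entropy by an $L^1$ norm.

\begin{lemma}\label{lem:entropy}
If $W$ is a directed graphon with $\int I_p(W) = O(q\ell)$, then there is a directed graphon $U$ such that
\[
\int U \le \frac{1+o(1)}{\ell} \int I_p(W) \qquad \text{and} \qquad t(H,W) \le t(H,p+U) + o(p^{\se(H)}).
\]
\end{lemma}

\begin{proof}
We have $I_p(p) = I_p'(p) = 0$ and $I_p''(x) \ge 1/x$. For $0 < u \le 1-p$, it follows that
\[
I_p(p+u) \ge \int_0^u \log \frac{p+s}{p} \, ds \ge u \Big( \log \frac{u}{p} - 1 \Big)
\qquad \text{and} \qquad
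I_p(p+u) \ge \frac{u^2}{2(p+u)}.
\]
Write $(W-p)_+ = U + R$, where $U$ keeps the values greater than $\ell^{-2}$ and $R$ keeps the others. The two inequalities give, respectively,
\[
(\ell - 2\log \ell - 1) \int U \le \int I_p(W), \qquad \int R^2 \le 2(p + \ell^{-2}) \int I_p(W) = o(q).
\]
This proves the first claim. Since $0 \le U,R \le 1$ and $\Delta \ge 2$, it also shows that $\|p+U\|_\Delta = O(p)$ and $\|R\|_\Delta = o(p)$.

Now use $W \le (p+U) + R$ on every edge of $H$ and expand the product. By \eqref{eq:finner} with weights $1/\Delta$, each resulting integral is at most the product of the $L^\Delta$ norms of its $\se(H)$ factors. So every term that contains $R$ is $o(p^{\se(H)})$.
\end{proof}

\subsection{Decomposition of $t(H,p+U)$}

Let $U$ be a directed graphon with $\int U = O(q)$. Define the normalized degree
\[
D(z) := 1 + \frac{1}{q} \int_0^1 \big( U(z,z') + U(z',z) \big) \, dz'.
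\]
Then $D \ge 1$ and $\int D = O(1)$, so $\lambda\{D > s\} = O(1/s)$ by Markov's inequality. Choose an integer $N = N(p)$ that tends to infinity slowly enough that $q \le N^{-4N}$, and put $\epsilon := 1/N$.

The next lemma provides the set $B$ of points of big degree and the set $L$ of points of low degree.

\begin{lemma}\label{lem:partition}
There are disjoint measurable sets $B, L \subseteq [0,1]$ such that
\begin{enumerate}[(a)]
\item $\lambda(L^c) = O(\epsilon)$;
\item the integral of $U$ over $(B \times L^c) \cup (L^c \times B)$ is $O(\epsilon q)$;
\item $D(z) D(z') \le \epsilon/q$ whenever $z \in L$ and $z' \in B^c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets $Z_k := \{ D > \epsilon^{2k}/q \}$ increase with $k$. By the pigeonhole principle, some $k \in \{1,\dots,N\}$ satisfies $\int_{Z_k \setminus Z_{k-1}} D = O(\epsilon)$. Take
\[
B := Z_k, \qquad L := \{ D \le \epsilon^{1-2k} \}.
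\]
These sets are disjoint because $q \le \epsilon^{4k-1}$, and (c) is immediate. Markov's inequality gives $\lambda(L^c) = O(\epsilon^{2k-1})$, which implies (a). It also gives $\lambda(Z_{k-1}) = O(q \epsilon^{2-2k})$. The integral in (b) is therefore at most
\[
q \int_{Z_k \setminus Z_{k-1}} D + 2 \lambda(Z_{k-1}) \lambda(L^c) = O(\epsilon q). \qedhere
\]
\end{proof}

For $J \subseteq \sE(H)$ and $\bz \in [0,1]^{\sV(H)}$, put $U(\bz|J) := \prod_{(u,v) \in J} U(z_u,z_v)$. Then
\begin{equation}\label{eq:expand}
\frac{t(H,p+U)}{p^{\se(H)}} = \sum_{J \subseteq \sE(H)} p^{-|J|} \int U(\bz|J) \, d\bz.
\end{equation}
We think of $\bz$ as placing each vertex $v$ at the point $z_v$. Call $\bz$ \emph{good for $J$} if
\begin{enumerate}[(A)]
\item every vertex placed in $L^c$ meets $\Delta$ edges of $J$;
\item no edge of $J$ has one end in $B$ and the other in $L^c$;
\item no edge of $J$ has one end in $L$ and the other in $B^c$.
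\end{enumerate}
Directions are ignored in (B) and (C). Each condition is enforced by the corresponding part of Lemma~\ref{lem:partition}. Below, $C_2$ is the digraph consisting of two opposite edges.

\begin{lemma}\label{lem:negligible}
Suppose $H \ne C_2$. For every $J \subseteq \sE(H)$, the integral of $U(\bz|J)$ over the placements that are not good for $J$ is $O(\epsilon^{1/\Delta} p^{|J|})$.
\end{lemma}

\begin{proof}
It suffices to treat a failure at one given vertex or edge. Each time we apply \eqref{eq:finner01} with all weights equal to $1/\Delta$, so that an unrestricted edge contributes a factor $(\int U)^{1/\Delta} = O(p)$.

Suppose (A) fails at $v$. Fewer than $\Delta$ edges of $J$ meet $v$, so we may include $\one_{L^c}(z_v)$ as one more function in \eqref{eq:finner01}. By Lemma~\ref{lem:partition}(a), it contributes $O(\epsilon^{1/\Delta})$.

Suppose (B) fails at an edge. On that edge we may restrict $U$ to $(B \times L^c) \cup (L^c \times B)$. By Lemma~\ref{lem:partition}(b), its factor improves from $O(p)$ to $O(\epsilon^{1/\Delta} p)$.

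Suppose (C) fails at the edge $(u,v)$. Let $m \in \{1,2\}$ be the number of edges of $J$ between $u$ and $v$. We have $m < \Delta$, since $m = \Delta = 2$ would force the connected digraph $H$ to be $C_2$. Fix $z_u$ and $z_v$, and apply \eqref{eq:finner01} to the other $|J|-m$ edges, as functions of the remaining coordinates. An edge at $u$ now has integral at most $qD(z_u)$, an edge at $v$ has integral at most $qD(z_v)$, and any other edge has integral $O(q)$. At most $\Delta - m$ of these edges meet each of $u$ and $v$. Since $D \ge 1$, the integral of their product is
\[
O\Big( p^{|J|-m} \big( D(z_u) D(z_v) \big)^{1-m/\Delta} \Big)
= O\Big( p^{|J|-m} (\epsilon/q)^{1-m/\Delta} \Big)
= O\big( \epsilon^{1/\Delta} p^{|J|} / q \big).
\]
Here we used Lemma~\ref{lem:partition}(c), then $q^{m/\Delta} = p^m$ and $m < \Delta$. The $m$ edges between $u$ and $v$ contribute at most $U(z_u,z_v)$. Integrating over $z_u$ and $z_v$ thus gives a further factor $\int U = O(q)$, as required.
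\end{proof}

\subsection{Contributions from non-negligible terms}

Let $\chi := 1$ if $H$ is regular, and $\chi := 0$ otherwise.

\begin{proposition}\label{prop:count}
Let $U$ be a directed graphon with $\int U = O(q)$. There are $x,\gamma \ge 0$ and $y_1,y_2 \in [0,1]$, depending on $p$, such that $y_1 \vee y_2 = 1$,
\[
x(y_1+y_2) + \gamma \le \frac{1}{q} \int U,
\qquad \text{and} \qquad
\frac{t(H,p+U)}{p^{\se(H)}} \le g_H(x,x,y_1,y_2) + \chi \gamma^{\sv(H)/2} + o(1).
\]
\end{proposition}

\begin{proof}
If $H = C_2$, then $q = p^2$ and $t(H,p+U) \le p^2 + (1+2p) \int U$. So we may take $x = 0$, $y_1 = y_2 = 1$, and $\gamma = q^{-1} \int U$.

Assume now that $H \ne C_2$. Take $B,L$ from Lemma~\ref{lem:partition}, let $M := (B \cup L)^c$, and set
\[
\alpha := \frac1q \int_{B \times L} U, \qquad \beta := \frac1q \int_{L \times B} U, \qquad \gamma := \frac1q \int_{M \times M} U.
\]
Put $x := \alpha \vee \beta$, $y_1 := \alpha/x$, and $y_2 := \beta/x$, with $y_1 = y_2 = 1$ if $x = 0$. The three domains are disjoint, which gives the first inequality.

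By Lemma~\ref{lem:negligible}, restricting each integral in \eqref{eq:expand} to good placements changes the sum by $o(1)$. Let $\bz$ be good for $J$. By (B) and (C), each edge of $J$ either joins $B$ and $L$ or has both ends in $M$. By (A), a vertex placed in $B \cup M$ has degree $\Delta$ in $H$, and all its edges belong to $J$. There are two possibilities.

\emph{Some vertex is placed in $M$.} Then so are all its neighbors in $H$, and by connectivity so is every vertex. Hence $H$ is regular and $J = \sE(H)$. By \eqref{eq:finner01} with weights $1/\Delta$, these placements contribute to \eqref{eq:expand} at most
\[
p^{-\se(H)} (\gamma q)^{\se(H)/\Delta} = \gamma^{\sv(H)/2}.
\]

\emph{No vertex is placed in $M$.} Let $S := \{ v : z_v \in B \}$. Every edge of $H$ that meets $S$ lies in $J$, and every edge of $J$ has exactly one end in $S$. Hence $S \in \mathcal{S}_H$ and $J = \sE_S$. The edges leaving $S$ land in $B \times L$, and those entering $S$ land in $L \times B$. Apply \eqref{eq:finner01} with a maximum fractional matching $w$ of $\sE_S$ as the weights. Since $a(w) + b(w) = |S|$, the placements with this $S$ contribute at most
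\[
q^{-|S|} (\alpha q)^{a(w)} (\beta q)^{b(w)} = x^{|S|} y_1^{a(w)} y_2^{b(w)}.
\]
If $y_2 = 1$, choose $w$ with $a(w) = a_S$. Otherwise $y_1 = 1$, and we choose $w$ with $b(w) = b_S$. In both cases the bound equals $x^{|S|} y_1^{a_S} y_2^{b_S}$. The sum over $S$ is $g_H(x,x,y_1,y_2)$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of the bound in Theorem~\ref{thm:lower}]
Let $\kappa := G(H,\delta)$ if $H$ is irregular, and $\kappa := \min(G(H,\delta), \delta^{2/\sv(H)})$ if $H$ is regular. Suppose the bound fails. Then there are a constant $0 \le c < \kappa$ and, along a sequence $p \to 0$, directed graphons $W$ with
\[
\int I_p(W) \le c q \ell, \qquad t(H,W) \ge (1+\delta) p^{\se(H)}.
\]
Apply Lemma~\ref{lem:entropy} and Proposition~\ref{prop:count}, and write $s := x(y_1+y_2)$. We obtain
\begin{equation}\label{eq:final}
s + \gamma \le c + o(1), \qquad 1+\delta \le g_H(x,x,y_1,y_2) + \chi \gamma^{\sv(H)/2} + o(1).
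\end{equation}
In particular, $s,\gamma < \kappa$ for small $p$. We claim that
\begin{equation}\label{eq:chords}
g_H(x,x,y_1,y_2) \le 1 + \frac{\delta s}{\kappa}, \qquad \chi \gamma^{\sv(H)/2} \le \frac{\delta \gamma}{\kappa}.
\end{equation}

The first inequality is clear if $s = 0$, since then $x = 0$. Otherwise, consider $\psi(\tau) := g_H(\tau x,\tau x,y_1,y_2)$. This is a polynomial with nonnegative coefficients and $\psi(0) = 1$. By the definition of $G(H,\delta)$, it does not take the value $1+\delta$ on $[0,\kappa/s)$. Hence $\psi(\kappa/s) \le 1+\delta$, and convexity gives $\psi(1) \le 1 + \delta s/\kappa$. For the second inequality, if $H$ is regular then $\gamma^{\sv(H)/2} \le (\gamma/\kappa) \kappa^{\sv(H)/2} \le \delta\gamma/\kappa$.

Together, \eqref{eq:final} and \eqref{eq:chords} give $\delta \le \delta c/\kappa + o(1)$. This contradicts $c < \kappa$.
\end{proof}

\section{Gaps between upper and lower bounds}\label{sec:gap}

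It remains to prove the statements about $F$ and $G$ themselves. Here $H$ is any digraph with $\Delta \ge 1$. Let $P(x) := \sum_{S \in \mathcal{S}_H} x^{|S|}$, and let $\theta$ be the positive solution of $P(\theta) = 1+\delta$.

The constraints defining $F$ and $G$ may be relaxed to $f_H \ge 1+\delta$ and $g_H \ge 1+\delta$. Indeed, multiplying $x_1$ and $x_2$ by a suitable common factor in $(0,1]$ restores equality without raising the cost.

\subsection{Comparing $f_H$ and $g_H$}

\begin{proposition}\label{prop:two}
We have $\theta \le G(H,\delta) \le F(H,\delta) \le 2\theta$. In particular, $F(H,\delta) \le 2G(H,\delta)$.
\end{proposition}

\begin{proof}
Since $f_H(\theta,\theta,1,1) = P(\theta)$, we have $F \le 2\theta$. By \eqref{eq:exponents}, $f_H \le g_H$, so $G \le F$. Again by \eqref{eq:exponents}, for any maximum fractional matching $w$ of $\sE_S$,
\begin{equation}\label{eq:term}
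x_1^{\sv^+(S)} x_2^{\sv^-(S)} (x_1 \wedge x_2)^{\sv^{\pm}(S)} y_1^{a_S} y_2^{b_S} \le (x_1y_1)^{a(w)} (x_2y_2)^{b(w)}.
\end{equation}
Thus $g_H \le P(x_1y_1 + x_2y_2)$, and $G \ge \theta$.
\end{proof}

The next proposition completes the proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\begin{proposition}\label{prop:attained}
Each of $F(H,\delta)$ and $G(H,\delta)$ is attained at a point with $y_1 \vee y_2 = 1$.
\end{proposition}

\begin{proof}
Let $h$ be $f_H$ or $g_H$, and let $i_S,j_S$ be the exponents of $y_1,y_2$ in its term indexed by $S$. By \eqref{eq:exponents}, we have $i_S \ge \sv^+(S)$, $j_S \ge \sv^-(S)$, and $i_S + j_S \ge |S|$. Take a point with $h \ge 1+\delta$ and cost at most $2\theta$. We make two changes that preserve the cost and do not decrease $h$.

First, $\tau := y_1 \vee y_2$ is positive, as otherwise $h = 1$. Replace the point by $(\tau x_1, \tau x_2, y_1/\tau, y_2/\tau)$. This multiplies the term of $S$ by $\tau^{|S| - i_S - j_S} \ge 1$. By symmetry, assume that now $y_2 = 1$.

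Second, if $x_1 > x_2$, lower $x_1$ with $x_1y_1$ fixed until $x_1 = x_2$ or $y_1 = 1$. (If $y_1 = 0$, it stays $0$.) This leaves $x_1 \wedge x_2$ unchanged and does not decrease $x_1^{\sv^+(S)} y_1^{i_S} = (x_1y_1)^{\sv^+(S)} y_1^{i_S - \sv^+(S)}$.

Now both $x_1$ and $x_2$ are at most the cost. So the infimum may be taken over the compact set $\{ h \ge 1+\delta,\ y_1 \vee y_2 = 1,\ x_1,x_2 \le 2\theta \}$, where it is attained. At a minimizer $h = 1+\delta$, since otherwise scaling down $x_1,x_2$ would lower the cost.
\end{proof}

\subsection{Examples of matching bounds}

\begin{example}[Balanced digraphs \cite{Park}]
Suppose that every vertex of degree $\Delta$ has as many in-edges as out-edges, as in a directed cycle. Then $w \equiv 1/\Delta$ has $a(w) = b(w) = |S|/2$. By \eqref{eq:term} and the AM--GM inequality, $g_H \le P((x_1y_1 + x_2y_2)/2)$. Hence $G(H,\delta) = F(H,\delta) = 2\theta$.
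\end{example}

\begin{example}[Undirected graphs]
Let $H$ be any orientation of a connected simple graph with $\Delta \ge 2$, and restrict attention to symmetric $W$. The graphon $U$ of Lemma~\ref{lem:entropy} is then symmetric. In the proof of Proposition~\ref{prop:count} we get $\alpha = \beta$, so $y_1 = y_2 = 1$ and $g_H(x,x,1,1) = P(x)$. The last step of Section~\ref{sec:lower} therefore works with $2\theta$ in place of $G(H,\delta)$. It shows that $t(H,W) \ge (1+\delta) p^{\se(H)}$ implies
\[
\frac{\frac12 \int I_p(W)}{p^\Delta \log(1/p)} \ge
\begin{cases}
\theta - o(1) & \text{if $H$ is irregular,} \\
\min\big(\theta, \tfrac12 \delta^{2/\sv(H)}\big) - o(1) & \text{if $H$ is regular.}
\end{cases}
\]
This is the sharp lower bound of \cite[Theorem~3.2]{BGLZ}.
\end{example}

\end{document}
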